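# Causal Structure Recovery with Latent Variables from Four Impure Children, on Dense Graphs and under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recovering a causal graph together with its latent variables usually rest on pure children or on non-Gaussian noise. Li, Zhang and Liu (2024) showed that either resource can suffice, provided that every latent variable has a generalized pure pair, that is, two observed children cut off from the rest of the graph. We show that a latent variable can do without all three. It is enough that four of its children satisfy a non-overlap condition. These children may have any number of observed parents and children, the rest of the graph may be arbitrarily dense, and every noise may be Gaussian. For generic parameters, the whole graph is then identified up to Markov equivalence. If all latent variables are of this kind, the graph is the sparsest explanation of the covariance matrix among all linear latent variable models. Our main theorem covers both cases of Li et al. and allows them to be mixed with the new case in one graph. The number four cannot be lowered.

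## 1 Introduction

Many variables of scientific interest are never measured, so a causal discovery method should find them as well as their causal relations. In linear models, two kinds of evidence have been used. Covariance methods look for *pure children* of latent variables (Silva et al., 2006; Dong et al., 2024; 2026). Higher-order methods can dispense with pure children, but they need non-Gaussian noise (Adams et al., 2021; Li et al., 2025; Dai et al., 2026).

Li et al. (2024) studied the trade-off between the two when observed variables may cause each other. Their main theorem recovers the skeleton and v-structures of the whole graph in two cases. In Case I every latent variable has a pure child, and in Case II certain noises are non-Gaussian. In both, every latent variable has two observed children that are adjacent to nothing except that variable and each other. Such pairs become rare as edges between observed variables become common.

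We replace the pair by a *quartet*: four children that may be far from pure but do not overlap too much. The difficulty is that the quartet, its other parents and the number of latent variables are all unknown. We take an arbitrary rival model with the same covariance and differentiate the identities of the true model with respect to the rival's parameters. This forces each noise of the rival to act equally on at least three of the four children, once their other parents are subtracted. A majority vote then rebuilds the latent variable inside the rival model, and we prove that the result is one of the rival's vertices.

We make three contributions.

1. Latent variables with quartets occur in *every* generic linear model with the same observed covariance (Theorem 2). No structural condition is placed on the rival.
2. The whole causal structure is identified if each latent variable has a pure child and a pair, or a non-Gaussian pair, or a quartet (Theorem 3). This strictly enlarges both cases of Li et al. (2024), removes their Assumption 3(b), and also orients every edge at a variable with non-Gaussian noise.
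3. Three children are not enough, and neither overlap condition can be deleted (Proposition 1).

All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathbf L\cup\mathbf O$, the latent and observed variables. We write Pa, Nei and De for parents, neighbors and descendants, with $V\in\mathrm{De}(V)$. The *family* of $V$ is $\mathrm{Fa}(V)=\{V\}\cup\mathrm{Pa}(V)$.

**Definition 1.** (Generic model) A linear latent variable model on $\mathcal G$ is given by
$$V_i=\sum_{V_j\in\mathrm{Pa}(V_i)}\beta_{ij}V_j+\epsilon_i,$$
with independent centered noises of variances $\omega_i\in(0,\infty)$. It is *generic* if all the $\beta_{ij}$ and $\omega_i$ are algebraically independent over $\mathbb Q$.

Lebesgue-almost all parameter values are generic. Genericity takes the place of faithfulness, which it implies. Observed variables may be parents of latent ones.

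**Definition 2.** (Pairs; Li et al., 2024) A *pure child* of $L\in\mathbf L$ is an observed child with no other neighbor. Two pure children of $L$ form a *pure pair*. Two adjacent observed children of $L$ with no further neighbors form a *pseudo-pure pair*. A *generalized pure pair* is a pair of either type.

We call a pair *non-Gaussian* if both of its noises are non-Gaussian. The *bundle* of $L$ consists of its pure children and the members of its pseudo-pure pairs.

**Definition 3.** (Anchored variable) A latent variable is *anchored* if it has (I) a pure child and a generalized pure pair, which may contain that child, or (II) a non-Gaussian generalized pure pair.

**Definition 4.** (Quartet) Let $\mathbf B$ be a set of vertices and $L\in\mathbf B$. A *quartet* of $L$ relative to $\mathbf B$ is a set of four children of $L$ outside $\mathbf B$ such that

- **(Q1)** no member is an ancestor of another member or of a vertex in $\mathbf B$;
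- **(Q2)** no member has a parent in $\mathbf B$ other than $L$;
- **(Q3)** no vertex other than $L$ is a parent of three members;
- **(Q4)** no vertex is a child of two members.

For observed members, the second half of (Q1) is automatic in the setting of Li et al. (2024).

**Example 1.** Let $L$ be a parent of twelve observed variables $W_i,A_i,Y_i$, $1\le i\le4$. Add the edges $W_i\to W_j$ and $Y_i\to Y_j$ for $i<j$, all edges $W_i\to Y_j$, and the paths $W_i\to A_i\to Y_i$. There is no pure child and no generalized pure pair. No two children of $L$ have the same parents, and every edge lies in a triangle. Nevertheless, $\{A_1,\dots,A_4\}$ is a quartet.

More generally, start from *any* DAG and append four observed children to each latent variable, giving each old observed variable as a parent to at most two of the four. The new children form quartets relative to $\mathbf L$. Quartets therefore impose no bound on degrees, clique sizes or girth.

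## 3 Identifying Latent Variables

Section 3.1 finds the anchored latent variables and turns them into visible ones. Section 3.2 treats the others.

### 3.1 Partially identifying latent variables

**Assumption 1.**
(a) Every observed variable without parents has at least three children.
(b) Every latent variable with a generalized pure pair has a neighbor outside its bundle. It also has a latent neighbor or at least four neighbors.
(c) Suppose the bundle of $L$ is a single pure pair that is not non-Gaussian. Then $L$ has at least two other neighbors. If it has exactly two, they are not a variable $V$ and an observed $O$ with $\mathrm{Nei}(O)=\{L,V\}$.

**Assumption 2.** Let $\mathbf B$ be the set of unanchored latent variables. Every $L\in\mathbf B$ has a quartet relative to $\mathbf B$.

Assumption 1 holds in both cases of Li et al. (2024) and serves only to handle pairs. In this subsection the model is generic and satisfies both assumptions.

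Following Li et al., call $O\in\mathbf O$ a *candidate* if for any other observed $O_i,O_j$, some observed $Y\notin\{O,O_i,O_j\}$ has nonzero partial correlation with $O$ given each subset of $\{O_i,O_j\}$. Lemmas 1 and 3 show that their two tetrad tests remain valid in our larger class.

**Lemma 1.** Two observed variables $O,O'$ form a generalized pure pair if and only if both are candidates and $\operatorname{rank}\mathrm{Cov}(\{O,O'\},\mathbf O\setminus\{O,O'\})\le1$.

**Lemma 2.** The observed distribution determines whether a generalized pure pair is non-Gaussian. If it is, the distribution also determines whether the pair is pseudo-pure, and in that case the direction and coefficient of its edge.

Suppose a non-Gaussian pair has the edge $O\to O'$ with coefficient $d$. We *purify* it, as Li et al. do, by replacing $O'$ with $O'-dO$. This deletes the edge and preserves genericity and both assumptions.

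**Lemma 3.** Let $\mathcal S$ be a generalized pure pair with parent $L$ that is not non-Gaussian. Let $O\in\mathcal S$ and $O'\in\mathbf O\setminus\mathcal S$. Then $O'$ is a pure child of $L$ if and only if it is a candidate and $\operatorname{rank}\mathrm{Cov}(\{O,O'\},\mathbf O\setminus(\mathcal S\cup\{O'\}))\le1$.

> **Algorithm 1: Reduction.**
>
> 1. Find the generalized pure pairs, purify the non-Gaussian pseudo-pure ones, and find the pairs again.
> 2. Apply Lemma 3 to each pair that overlaps no other pair and is not non-Gaussian. If some $O'$ passes, mark the pair as pseudo-pure and link it to every such $O'$.
> 3. Merge overlapping or linked sets. Call the resulting sets *clusters*.
> 4. In each cluster $C$, choose distinct $O_C,O_C'$ that do not form a marked pair. Choose an observed $Y\notin C$ correlated with them.
> 5. Let $M$ be the covariance matrix of the $O_C$ and the unclustered observed variables, with the diagonal entry of each $O_C$ replaced by
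> $$\mathrm{Cov}(O_C,O_C')\,\mathrm{Cov}(O_C,Y)/\mathrm{Cov}(O_C',Y).$$

A *formal model* is a DAG with complex coefficients and nonzero complex variances. Its covariance is $\Sigma=A\,\mathrm{diag}(\omega)A^\top$, where $A$ is the matrix of total effects. Genericity is defined as before.

The *reduced graph* $\mathcal H$ is obtained from $\mathcal G$ in two steps. Delete the bundle of every anchored variable. Then replace each pseudo-pure pair of an unanchored $L$ by one new childless vertex whose only parent is $L$. The vertices in $\mathbf B$ are *hidden*. The others are *visible* and form a set $\mathbf X$.

**Theorem 1.** The clusters are the bundles of the anchored variables and the individual pseudo-pure pairs of the unanchored ones. The matrix $M$ is the visible covariance of a generic formal model on $\mathcal H$, and every hidden vertex of $\mathcal H$ has a quartet.

### 3.2 Fully identifying latent variables

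Consider generic formal models on DAGs $\mathcal H$ and $\mathcal H'$, with vertex sets $\mathbf X\cup\mathbf B$ and $\mathbf X\cup\mathbf B'$. Suppose their covariances satisfy $\Sigma_{\mathbf{XX}}=\Sigma'_{\mathbf{XX}}$. Assumption 1 is not used here, and $\mathcal H'$ is arbitrary.

**Lemma 4.** Suppose $L\in\mathbf B$ has a quartet in $\mathcal H$. Then some hidden vertex of $\mathcal H'$, suitably rescaled, has the same variance as $L$. It also has the same covariance as $L$ with every visible vertex that descends from at most two members of the quartet.

When the four children are pure, the existence of such a vertex is the classical consequence of three vanishing tetrads (Silva et al., 2006). For a general quartet those tetrads need not vanish. Condition (Q4) lets us extend the agreement to the remaining descendants.

**Theorem 2.** Suppose every hidden vertex of $\mathcal H$ has a quartet. Then there is an injection $\varphi:\mathbf B\to\mathbf B'$ such that, after rescaling hidden vertices, the restriction of $\Sigma'$ to $\mathbf X\cup\varphi(\mathbf B)$ equals $\Sigma$. If $|\mathbf B'|\le|\mathbf B|$, then $\mathcal H$ and $\mathcal H'$ have the same skeleton and v-structures under $\varphi$.

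### 3.3 Discussion

In Case I of Li et al. (2024), every latent variable is anchored through (I), and their Assumption 2(b) gives our Assumption 1(c). In their Case II, every generalized pure pair is either non-Gaussian or overlaps another one, and an overlap implies three pure children. So again every latent variable is anchored, and Assumption 1(c) is vacuous. Their Assumption 3(b) is not needed. In both cases their Assumption 1 gives our 1(a) and 1(b).

Both of their cases therefore have $\mathbf B=\emptyset$. Example 1 satisfies our assumptions and falls under neither case, whatever its noises are.

**Proposition 1.** Theorem 3 below fails, already for Gaussian noise, if quartets are replaced by sets of three children, or if (Q3) or (Q4) is deleted.

## 4 Inferring Causal Relations between Any Two Variables

Theorem 2 yields a selection rule that needs no assumption on the rival, not even genericity.

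**Corollary 1.** Let $M$ be the visible covariance of a generic formal model on $\mathcal H$ in which every hidden vertex has a quartet. Any formal model with visible covariance $M$ has at least as many edges as $\mathcal H$. If it has equally many, it has at least as many hidden vertices. If both numbers agree, it has the skeleton and v-structures of $\mathcal H$, up to the names of hidden vertices.

If all latent variables have quartets relative to $\mathbf L$, this applies directly to $\mathcal G$ and $\mathrm{Cov}(\mathbf O)$, without Assumption 1.

> **Algorithm 2: Recovery.**
>
> 1. Among formal models with visible covariance $M$, choose one with the fewest edges and, subject to that, the fewest hidden vertices.
> 2. Suppose a cluster is a pair that is not non-Gaussian and its vertex has exactly one neighbor. Replace that vertex by the pair, as a pseudo-pure pair of the neighbor.
> 3. Make every other cluster vertex a latent parent of its cluster. Restore the edges inside marked and purified pairs.

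**Theorem 3.** (Main theorem) Suppose two generic linear latent variable models satisfy Assumptions 1 and 2 and have the same observed distribution. Then their latent variables can be matched so that

1. the two graphs have the same skeleton and v-structures;
2. the covariance matrices of $\mathbf L\cup\mathbf O$ agree after the latent variables are rescaled;
3. every variable whose noise is non-Gaussian in one of the models has the same parents in both graphs.

Given the observed distribution, Algorithms 1 and 2 return this skeleton and these v-structures.

If no observed variable may cause a latent one, part 1 also fixes the direction of each edge between observed variables with different sets of latent parents. Indeed, a latent parent of only one endpoint creates an unshielded triple, and whether that triple is a v-structure decides the direction. This gives the second conclusion of Theorem 4 of Li et al. (2024).

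## 5 Relation to Existing Work

The closest work is Li et al. (2024). The pairs, the candidate test, the two tetrad tests and purification are theirs. Li and Liu (2025) allow more complex relations under a pure children assumption, and Li et al. (2025) replace pure children by homologous surrogates. Both use non-Gaussianity. So do Adams et al. (2021), Xia et al. (2026) and the equivalence characterization of Dai et al. (2026). These results do not apply to Gaussian models.

Among covariance methods, Dong et al. (2024) require every latent variable to belong to a cover with enough pure children and to lie in no triangle. Dong et al. (2026) require each group of $k$ latent variables to be the exact parent set of $2k$ observed variables. Both can handle groups of latent variables that we cannot, but neither covers Example 1. Zhang et al. (2017) give each latent variable its own noisy measurement. Leung et al. (2016) and Barber et al. (2022) allow impure children, but they identify parameters of a known graph.

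Some ingredients of our proofs come from elsewhere. That generic parameter points with the same image share their first-order constraints is an idea from rigidity theory (Connelly, 2005). Drton et al. (2023) use Jacobians to distinguish causal graphs. The dimension count in Corollary 1 resembles that of Asiaee et al. (2026), who identify sparsest mixed graphs without recovering the latent variables. Part 3 of Theorem 3 is a latent-variable version of the orientation rule of Hoyer et al. (2008). To our knowledge, the quartet condition, the majority construction and Theorem 2 are new.

## 6 Conclusion and Future Work

Four suitably placed impure children identify a latent variable and its causal relations up to Markov equivalence, whatever the noise distribution and however dense the remaining graph.

The result has limits. It concerns population distributions and generic parameters, and genericity excludes a larger null set than faithfulness does. The first step of Algorithm 2 is a finite but exhaustive search, whereas Li et al. (2024) find their latent variables in polynomial time. Efficient recovery and finite-sample guarantees remain open, as does a relaxation of (Q1) and (Q2).

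## A Proofs

### A.1 Standard facts and two graphical lemmas

A *trek* is a path without colliders. We use the following facts.

**(F1)** A rational function over $\mathbb Q$ that vanishes at generic parameters vanishes identically. Hence principal minors of $\Sigma$ and total effects on descendants are nonzero, and a partial covariance vanishes exactly when the corresponding d-separation holds. DAGs with the same d-separations have the same skeleton and v-structures (Spirtes et al., 2000).

**(F2)** If two vertex-disjoint treks join $O,O'$ to $Y,Y'$, then $\mathrm{Cov}(\{O,O'\},\{Y,Y'\})$ is invertible. To see this, set all coefficients off the two treks to zero and use (F1).

**(F3)** Suppose a random vector equals $\sum_k u_k\epsilon_k$, with nonzero vectors $u_k$ and independent nondegenerate $\epsilon_k$. Then the set of lines $\mathbb Ru_k$ with $\epsilon_k$ non-Gaussian depends only on its distribution (Kagan et al., 1973, Theorem 10.3.1, with the theorems of Cramér and Marcinkiewicz).

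**(F4)** In characteristic zero, a derivation of a field extends to every finitely generated extension field (Lang, 2002, Chapter VIII, §5).

Through Section A.5, the model is generic and satisfies Assumptions 1 and 2.

**Lemma 5.** Let $V,L,L'$ be latent with $V\notin\{L,L'\}$, where $L=L'$ is allowed. Then directed paths from $V$ with latent interiors, avoiding $L$ and $L'$, reach two observed variables outside the bundles of $L$ and $L'$.

*Proof.* If $V$ is anchored, use its bundle. Otherwise, two members of its quartet differ from $L$ and $L'$. Each is observed or anchored, and in the latter case we continue into its bundle. ∎

**Lemma 6.** Let $O'$ be an observed variable in no pseudo-pure pair. Consider either setting:

- (α) $U=O$ is another such variable, and $Q=\{O,O'\}$ is not a pure pair;
- (β) $U$ is the parent of a generalized pure pair $\mathcal S$ with $O\in\mathcal S$ and $O'\notin\mathcal S$, and $Q=\mathcal S\cup\{O'\}$.

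Call a neighbor outside $Q\cup\{U\}$ an *exit*. If $\operatorname{rank}\mathrm{Cov}(\{O,O'\},\mathbf O\setminus Q)\le1$, then one of $U,O'$ has no exit, or both have the same unique exit.

*Proof.* Otherwise $U$ and $O'$ have distinct exits $V$ and $V'$. If $V$ is unanchored, let $W$ be a member of its quartet outside $\{U,O',V'\}$. If not, let $W=V$. Define $W'$ from $V'$ in the same way, avoiding $\{U,O',W\}$. Then $W$ and $W'$ are distinct, lie outside $Q\cup\{U\}$, and are observed or anchored.

If $W$ is anchored, its bundle has a member outside $Q$, and we continue to that member. It is not $W'$. Indeed, $W'$ is adjacent to $O'$ or to an unanchored $V'$, and neither of these equals $W$ or belongs to a pseudo-pure pair. The same reasoning applies if $W'$ is anchored.

We obtain vertex-disjoint treks from $O$ (through $U,V,W$) and from $O'$ (through $V',W'$) into $\mathbf O\setminus Q$. This contradicts (F2). ∎

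### A.2 Proof of Lemma 1

Suppose $L$ has a generalized pure pair and $O$ is in its bundle. Then treks with latent interiors join $O$ to three other observed variables. If $L$ has a latent neighbor, use another bundle member and the two variables from Lemma 5. Otherwise use Assumption 1(b). Conditioning on observed variables does not block these treks, so $O$ is a candidate.

The covariances of a generalized pure pair with all other observed variables factor through $L$, so their rank is at most one. This proves necessity.

For sufficiency, suppose $O,O'$ pass the test but do not form a generalized pure pair. Assume first that one of them, say $O'$, lies in a pseudo-pure pair $\{O',O''\}$. Since $O$ is a candidate, a trek joins it to an observed $Y\notin\{O,O',O''\}$. This trek avoids $O'$ and $O''$, which are attached to the graph only through their parent. Together with the edge between $O'$ and $O''$, it contradicts (F2).

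So Lemma 6(α) applies, and there are two cases.

1. One variable, say $O'$, has no exit. By Assumption 1(a), it is a child of $O$ with no other neighbor. Then it is not a candidate.
2. Both have the unique exit $V$. By Assumption 1(a) neither is a root, so acyclicity makes both children of $V$. If $V$ is latent, they form a generalized pure pair. If $V$ is observed, then $\{V,O'\}$ separates $O$ from all other variables, so $O$ is not a candidate.

Each case gives a contradiction. ∎

### A.3 Proof of Lemma 2

Write the pair as $\lambda L+u_1\epsilon_1+u_2\epsilon_2$. For a pure pair, $u_1$ and $u_2$ are the coordinate vectors. If there is an edge from the first member to the second with coefficient $d$, then $u_1=(1,d)$, $u_2=(0,1)$ and $\lambda=(c_1,c_2+dc_1)$, where $c_1,c_2$ are the direct effects of $L$. In both cases the three vectors are pairwise nonparallel.

Covariances with an outside variable determine the line $\mathbb R\lambda$. By (F3), the pair is non-Gaussian exactly when it has two non-Gaussian lines other than $\mathbb R\lambda$. It is then pure if both lines are axes. Otherwise the one axis identifies the child and the other line gives $d$. ∎

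### A.4 Proof of Lemma 3

Necessity follows as in Section A.2.

For sufficiency, note that $L$ has at least two neighbors outside $\mathcal S$. If its bundle is larger than $\mathcal S$, this follows from Assumption 1(b). If the bundle is $\mathcal S$ and is pure, it follows from Assumption 1(c). If the bundle is $\mathcal S$ and is pseudo-pure, then $L$ is unanchored and at least three quartet members lie outside $\mathcal S$.

Suppose $O'$ lies in a pseudo-pure pair $\{O',O''\}$ with parent $L'$. Then $L$ has a neighbor outside $\mathcal S\cup\{O',O'',L'\}$, by Assumption 1(b) if $L'=L$ and by the previous paragraph otherwise. Applying Lemma 5 if this neighbor is latent, we get a trek from $O$ to an observed variable outside $\mathcal S\cup\{O',O''\}$. Together with the edge between $O'$ and $O''$, it contradicts (F2).

So Lemma 6(β) applies, and $L$ has an exit. If $O'$ has none, it is a pure child of $L$ by Assumption 1(a). Otherwise $\mathrm{Nei}(L)=\mathcal S\cup\{V,O'\}$ and $\mathrm{Nei}(O')=\{L,V\}$ for some $V$. The bundle of $L$ is then $\mathcal S$, and it must be pure because $L$ has only two other neighbors. This contradicts Assumption 1(c). ∎

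### A.5 Proof of Theorem 1

After purification, every anchored variable has a pure child. Its pure children are joined by pure pairs, and Lemma 3 links each of its pseudo-pure pairs to them. A pure pair that overlaps no other pair is never marked, since its parent has no third pure child. An unanchored variable with a pair has no pure child, so its pairs stay unlinked. This identifies the clusters. The variable $Y$ in step 4 exists by Assumption 1(b) and Lemma 5.

Let $L$ be the parent of a cluster $C$, and let $c,c'$ be its total effects on $O_C,O_C'$. The variable $O_C$ has the same covariances outside $C$ as $cL$. Its new diagonal entry is
$$c^2\,\mathrm{Var}(L)+\nu c/c'.$$

If $L$ is anchored, then $\nu=0$, so the cluster represents $cL$. Otherwise $\nu=d\omega$, where $d$ is the coefficient of the edge in $C$ and $\omega$ is the noise variance at the start of that edge. The cluster then represents a new child of $L$ with coefficient $c$ and formal noise variance $\nu c/c'$, which may be negative.

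Each $c$ is a nonconstant polynomial in the coefficients into its own cluster. Each new variance is the variance $\omega$ from its own cluster times a nonzero rational function of those coefficients. The remaining parameters are only rescaled by the numbers $c$. Hence the parameters on $\mathcal H$ are algebraically independent.

Finally, a quartet contains at most one member of any pseudo-pure pair. Replacing that member by the new child preserves (Q1)–(Q4). ∎

### A.6 Proof of Lemma 4

**Notation.** Represent a vertex $j$ of $\mathcal H'$ by its vector of noise coefficients $\xi_j=(A'_{jk})_k$. Define the bilinear form $\langle f,g\rangle=\sum_k\omega'_kf_kg_k$, so that $\langle\xi_i,\xi_j\rangle=\Sigma'_{ij}$. The $\xi_j$ form a basis, and the $k$-th unit vector equals $\xi_k-\sum_p\beta'_{kp}\xi_p$. For $v\in\mathbb C^{\mathbf X}$, put $\xi(v)=\sum_jv_j\xi_j$.

By (F4), the partial derivatives with respect to $\omega'_k$ and $\beta'_{kp}$ extend to derivations $\partial_k$ and $\partial_{kp}$ of the field generated by the parameters of both models. Any equality in this field may therefore be differentiated. We have
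$$\partial_k\xi_j=0,\qquad \partial_k\langle f,g\rangle=f_kg_k+\langle\partial_kf,g\rangle+\langle f,\partial_kg\rangle,$$
$$\partial_{kp}\xi_j=(\xi_j)_k\,\xi_p,\qquad \partial_{kp}\langle f,g\rangle=\langle\partial_{kp}f,g\rangle+\langle f,\partial_{kp}g\rangle.$$

The letters $a,b,c$ denote members of the quartet. In $\mathcal H$, put
$$P_a=\mathrm{Pa}(a)\setminus\{L\},\qquad P=\bigcup_aP_a,\qquad F_a=P_a\cup\{a\},\qquad \mathbf X_{ab}=\mathbf X\setminus(\mathrm{De}(a)\cup\mathrm{De}(b)).$$
By (Q1) and (Q2), $\mathbf X_{ab}$ contains $P$, and it contains $F_c$ for $c\notin\{a,b\}$.

With $e_j$ denoting unit vectors, let
$$\tau_a=\Big(e_a-\sum_{p\in P_a}\beta_{ap}e_p\Big)\Big/\beta_{aL},\qquad t_a=\xi(\tau_a),\qquad\sigma=\Sigma_{LL}.$$
In $\mathcal H$, the combination of visible variables with weights $\tau_a$ equals $L+\epsilon_a/\beta_{aL}$. Since the visible covariances agree, for $a\ne b$ we have
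$$\langle t_a,\xi_j\rangle=\Sigma_{Lj}\quad(j\in\mathbf X\setminus\mathrm{De}(a)),\tag{1}$$
$$\langle t_a,t_b\rangle=\sigma,\tag{2}$$
$$\langle t_a-t_b,\xi_j\rangle=0\quad(j\in\mathbf X_{ab}).\tag{3}$$

**Step 0: rigidity.** *Suppose vectors $v_a$ supported on $F_a$ are given for at least three members. Suppose $\langle\xi(v_a-v_b),\xi_j\rangle=0$ for all distinct such $a,b$ and all $j\in\mathbf X_{ab}$. Then $v_a=\mu\tau_a$ for a common scalar $\mu$.*

Write $v_a=\mu_a\tau_a+\pi_a$ with $\pi_a$ supported on $P_a$. Let $w=(\mu_a-\mu_b)e_L+\pi_a-\pi_b$. Pair $\xi(v_a-v_b)$ with each $\xi_j$ for $j\in P$, and with $t_c$ for some $c\notin\{a,b\}$. By (1) and (2), $\Sigma w$ vanishes on $P\cup\{L\}$. The principal minor on this set is nonzero, so $w=0$. Thus the $\mu_a$ agree and the $\pi_a$ agree. By (Q3), the common $\pi_a$ is zero.

**Step 1: the majority vote.** Apply $\partial_k$ to (2). By (1), the number $y_a=\langle\xi(\partial_k\tau_a),t_b\rangle$ does not depend on $b\ne a$. With $\gamma_a=(t_a)_k$ we get
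$$\gamma_a\gamma_b=\partial_k\sigma-y_a-y_b.$$
Number the members $1,\dots,4$. Adding over complementary pairs gives
$$\gamma_1\gamma_2+\gamma_3\gamma_4=\gamma_1\gamma_3+\gamma_2\gamma_4=\gamma_1\gamma_4+\gamma_2\gamma_3.$$
Equivalently, $(\gamma_1-\gamma_2)(\gamma_3-\gamma_4)=0$, and likewise for the other two pairings. So at least three of the four numbers coincide. Let $\ell_k$ be their common value.

This defines a vector $\ell$. The vectors $\delta_a=t_a-\ell$ have pairwise disjoint supports, which we denote by $J_a$.

**Step 2: vectors supported on $J_a$.** Call a vertex $j$ of $\mathcal H'$ *$a$-balanced* if $\langle t_a-t_b,\xi_j\rangle=0$ for some $b\ne a$. By (3), this includes all vertices in $P$ and in $F_c$ for $c\ne a$.

*For each vector $n$ supported on $J_a$ there is $\hat n=\xi(v)$, with $v$ supported on $F_a$, such that $\hat n$ is supported on $J_a$ and $\langle n,\xi_j\rangle=\langle\hat n,\xi_j\rangle$ for all $a$-balanced $j$.*

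Fix $k\in J_a$. For distinct $b,c\ne a$ we have $(t_b-t_c)_k=0$. Applying $\partial_k$ to (3) therefore gives $\langle\xi(\partial_k\tau_b-\partial_k\tau_c),\xi_j\rangle=0$ on $\mathbf X_{bc}$. By Step 0, $\partial_k\tau_b=\mu\tau_b$ for all $b\ne a$. Put $v^k=\partial_k\tau_a-\mu\tau_a$. Then
$$\partial_k(t_a-t_b)=\xi(v^k)+\mu(t_a-t_b)\qquad(b\ne a).$$

If $l\notin J_a$, choose $b\ne a$ with $l\notin J_b$. Differentiating $(t_a-t_b)_l=0$ gives $\xi(v^k)_l=0$. So $\xi(v^k)$ is supported on $J_a$.

If $j$ is $a$-balanced, differentiating its defining equation gives
$$(\delta_a)_k(\xi_j)_k+\langle\xi(v^k),\xi_j\rangle=0.$$
Hence $\hat n=-\sum_{k\in J_a}\omega'_kn_k\,\xi(v^k)/(\delta_a)_k$ has the required properties.

**Step 3: the covariances of $\ell$.** For $j\in\mathbf X_{ab}$,
$$\langle\hat\delta_a-\hat\delta_b,\xi_j\rangle=\langle\delta_a-\delta_b,\xi_j\rangle=\langle t_a-t_b,\xi_j\rangle=0.$$
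By Step 0, $\hat\delta_a=\mu t_a$ for a common $\mu$. These vectors have disjoint supports, so $0=\langle\hat\delta_a,\hat\delta_b\rangle=\mu^2\sigma$. Thus $\mu=0$, and
$$\langle\delta_a,\xi_j\rangle=0\quad\text{for every $a$-balanced vertex $j$ of $\mathcal H'$.}\tag{4}$$

For $c\ne a$, the vector $\delta_a$ is orthogonal to $t_c$ by (4) and to $\delta_c$ by disjointness of supports. Hence it is orthogonal to $\ell$. With (1) and (2) this yields
$$\langle\ell,\ell\rangle=\langle\ell,t_a\rangle=\sigma,\qquad\langle\ell,\xi_j\rangle=\Sigma_{Lj}\quad(j\in\mathbf X_{ab}).\tag{5}$$

**Step 4: $\ell$ is a multiple of a vertex.** Let $\mathcal W_a$ be the space of vectors $\xi(v)+n$ with $v$ supported on $F_a$ and $n$ supported on $J_a$. We first show that $\xi_p\in\mathcal W_a$ whenever $p$ lies in the $\mathcal H'$-family of some $k\in J_a$. It suffices to treat parents of $k$, because $\xi_k$ is a combination of their vectors and the $k$-th unit vector.

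Let $\partial=\partial_{kp}$, $\gamma_b=(t_b)_k$ and $\eta_b=\langle t_b,\xi_p\rangle$. Define $y_b$ as in Step 1, with $\partial$ in place of $\partial_k$. Differentiating (2) gives, for all distinct members $b,c$,
$$\gamma_b\eta_c+\gamma_c\eta_b=\partial\sigma-y_b-y_c.$$
Add the equations for $\{a,b\}$ and for the complementary pair. The right side does not depend on $b$, and the left side equals $\ell_k\sum_c\eta_c+(\delta_a)_k\eta_b$. So $\eta_b$ is the same for all $b\ne a$.

For distinct $b,c\ne a$ we now have $\gamma_b=\gamma_c$ and $\eta_b=\eta_c$. Differentiating (3) therefore gives $\langle\xi(\partial\tau_b-\partial\tau_c),\xi_j\rangle=0$ on $\mathbf X_{bc}$. By Step 0, $\partial\tau_b=\mu\tau_b$ for $b\ne a$. With $v=\partial\tau_a-\mu\tau_a$,
$$\partial(t_a-t_b)=\xi(v)+(\delta_a)_k\,\xi_p+\mu(t_a-t_b).$$
As in Step 2, it follows that $\xi(v)+(\delta_a)_k\xi_p$ is supported on $J_a$. Thus $\xi_p\in\mathcal W_a$.

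By (5), $\ell\ne0$. Expand $\ell$ in the basis $(\xi_j)$ and choose $p$ with a nonzero coefficient. Since $\ell=t_a-\delta_a$, the vertex $p$ lies in $F_a$ or in the $\mathcal H'$-family of some $k\in J_a$. Hence $\xi_p\in\mathcal W_a$ for all four $a$.

Write $\xi_p=\xi(v_a)+n_a$ accordingly. Move $\hat n_a$ from the second term to the first, and then substitute $t_a=\ell+\delta_a$. This gives
$$\xi_p=\mu_a\ell+\xi(\pi_a)+m_a,\qquad m_a=n_a-\hat n_a+\mu_a\delta_a,$$
with $\pi_a$ supported on $P_a$. The vector $m_a$ is supported on $J_a$ and is orthogonal to every $a$-balanced vertex. As in Step 3, it is orthogonal to $\ell$ and to $\xi_j$ for $j\in P$.

By (5), the Gram matrix of $\ell$ and $(\xi_j)_{j\in P}$ is an invertible principal submatrix of $\Sigma$. So $(\mu_a,\pi_a)$ does not depend on $a$, and then neither does $m_a$. Condition (Q3) gives $\pi_a=0$, and disjointness of supports gives $m_a=0$. Therefore $\xi_p=\mu\ell$ for some $\mu\ne0$.

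**Step 5: the vertex is hidden.** Suppose $p\in\mathbf X$. Computing $\langle t_a,\xi_p\rangle$ in both models gives
$$\Sigma_{Lp}+\omega_aA_{pa}/\beta_{aL}=\mu\sigma\quad\text{for all }a.$$
The $\omega_a$ are algebraically independent over the coefficients of $\mathcal H$, so every $A_{pa}$ is zero. Then $\Sigma_{Lp}=\mu\sigma$ and $\Sigma_{pp}=\mu^2\sigma$. The principal minor of $\Sigma$ on $\{L,p\}$ vanishes, contradicting (F1).

So $p\in\mathbf B'$, and (5) proves the lemma. ∎

### A.7 Proof of Theorem 2

For $s\in\mathbf B$, let $\ell^s$ and $\varphi(s)$ be the vector and the vertex constructed in Section A.6. Fix a topological order of $\mathcal H$.

**Covariances between hidden vertices.** Let $s\ne u$ be hidden. Their quartets are disjoint by (Q2). By symmetry, assume that the second member of the quartet of $u$ precedes the second member of the quartet of $s$. Let $a,b$ be the first two members for $u$.

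Each vertex of $F_a\cup F_b$ descends from at most one member of the quartet of $s$. By (Q1), $s$ descends from neither $a$ nor $b$. So (5), applied to $s$, gives
$$\langle\ell^s,t_a\rangle=\langle\ell^s,t_b\rangle=\Sigma_{su}.$$
Thus $\varphi(s)$ is $a$-balanced, and (4) gives $\langle\ell^s,\ell^u\rangle=\Sigma_{su}$. The principal minor of $\Sigma$ on $\{s,u\}$ is nonzero, so $\varphi(s)\ne\varphi(u)$.

Let $\tilde\Sigma$ be the Gram matrix of $(\xi_j)_{j\in\mathbf X}$ and $(\ell^s)_{s\in\mathbf B}$. Call a symmetric matrix *remote* if each nonzero entry pairs a hidden vertex $s$ with a visible descendant of at least three members of the quartet of $s$. We have shown that $\Delta=\tilde\Sigma-\Sigma$ is remote. It remains to prove $\Delta=0$.

**A linear space containing the derivatives of $\Sigma$.** Put $r_j=e_j-\sum_p\beta_{jp}e_p$, and let
$$K^{(j)}=(\Sigma_{<j,<j})^{-1}=\sum_{i<j}r_ir_i^\top/\omega_i.$$
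Let $\mathcal T$ be the space of symmetric matrices $Y$ such that $K^{(j)}(Yr_j)_{<j}$ is supported on $\mathrm{Pa}(j)$ for every $j$.

The identity $(\Sigma r_j)_{<j}=0$ shows that $\Sigma\in\mathcal T$. Differentiating it shows that $\partial_k\Sigma\in\mathcal T$. Also $D\Sigma+\Sigma D\in\mathcal T$ for every diagonal $D$, because $Dr_j-D_{jj}r_j$ is supported on $\mathrm{Pa}(j)$.

**Claim.** *If $Z$ is remote and $xx^\top-Z\in\mathcal T$ for some vector $x$, then $Z=0$.*

We prove by induction on $j$ that $Z_{<j,<j}=0$ and that $K^{(j)}x_{<j}$ is supported within one family. Both statements are trivial at the start.

Let $\zeta=Z_{<j,j}$ and $\gamma=r_j^\top x$. By the definition of $\mathcal T$,
$$\gamma K^{(j)}x_{<j}-K^{(j)}\zeta\quad\text{is supported on }\mathrm{Pa}(j).\tag{6}$$
So $K^{(j)}\zeta$ is supported within the union of two families. Since $Z$ is remote, $\zeta$ is supported on the set $S$ of hidden vertices that have at least three quartet members before $j$.

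By (Q1) and (Q4), a family contains at most one member of each quartet. Hence every $s\in S$ has a member $a(s)<j$ outside both families. These members are distinct by (Q2), and
$$K^{(j)}_{a(S),S}\,\zeta_S=0.$$
If all coefficients except the $\beta_{a(s)s}$ are set to zero, this square matrix becomes diagonal with nonzero diagonal. By (F1) it is invertible, so $\zeta=0$. Also $Z_{jj}=0$.

Finally, $K^{(j+1)}x_{\le j}=K^{(j)}x_{<j}+\gamma r_j/\omega_j$. If $\gamma=0$, the support is unchanged. If $\gamma\ne0$, then (6) places it within $\mathrm{Fa}(j)$. This completes the induction.

**Conclusion.** Write $\tilde\Sigma=\sum_k\omega'_kx_kx_k^\top$, where $x_k$ lists the $k$-th coordinates of the vectors $\xi_j$ and $\ell^s$. Each $\ell^s$ is a multiple of $\xi_{\varphi(s)}$, so $\partial_k\ell^s$ is a multiple of $\ell^s$. Hence, for some diagonal $D$,
$$\partial_k\tilde\Sigma=x_kx_k^\top+D\tilde\Sigma+\tilde\Sigma D.$$
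Rearranging gives
$$x_kx_k^\top-(\partial_k\Delta-D\Delta-\Delta D)=\partial_k\Sigma-D\Sigma-\Sigma D\in\mathcal T.$$
The matrix in parentheses is remote, so it vanishes by the Claim. Thus every $x_kx_k^\top$ lies in $\mathcal T$, and so do $\tilde\Sigma$ and $\Delta$. The Claim with $x=0$ now gives $\Delta=0$.

If $|\mathbf B'|\le|\mathbf B|$, then $\varphi$ is a bijection and the full covariance matrices agree up to rescaling. Fact (F1) finishes the proof. ∎

### A.8 Proof of Corollary 1

Let $\mathcal H$ have $m$ edges. Rescale its hidden vertices so that their noise variances equal one. The remaining $m+|\mathbf X|$ parameters, denoted $\theta^\circ$, are algebraically independent.

An automorphism of $\mathbb C$ that fixes the entries of $M$ sends the original model to a generic formal model on $\mathcal H$ with the same visible covariance. By Theorem 2, its full covariance differs from $\Sigma$ only by a permutation and rescaling of hidden vertices. On a given DAG, the full covariance determines the parameters. So $\theta^\circ$ has at most $2^{|\mathbf B|}|\mathbf B|!$ images under such automorphisms, and it is algebraic over $\mathbb Q(M)$. Hence $\mathbb Q(M)$ has transcendence degree $m+|\mathbf X|$.

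Normalize a rival with $m'$ edges in the same way. Its $m'+|\mathbf X|$ parameters generate a field containing $\mathbb Q(M)$, so $m'\ge m$. If $m'=m$, these parameters are algebraically independent. Rescaling the rival's hidden vertices by numbers algebraically independent over that field makes the rival generic. Theorem 2 gives the remaining assertions. ∎

### A.9 Proof of Theorem 3

**Part 1 and the algorithms.** Algorithm 1 uses only the observed distribution, so we may run it with the same choices for both models. By Theorem 1, we obtain two generic formal models with quartets and with the same visible covariance. Theorem 2, applied in both directions, matches their hidden vertices. It also shows that their skeletons, v-structures and rescaled covariances agree.

A cluster that has at least three elements, or is a non-Gaussian pair, is the bundle of an anchored variable. Its internal edges are those of its marked and purified pairs.

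Any other cluster is either a pure pair that forms a whole bundle, or a pseudo-pure pair of an unanchored variable. In the first case its vertex has at least two neighbors in the reduced graph, by Assumption 1(c). In the second case it has exactly one.

So steps 2 and 3 of Algorithm 2 rebuild the skeleton of each model from the common reduced skeleton. No v-structure involves a cluster member or one of the new childless vertices. This proves part 1. Corollary 1 justifies step 1 of Algorithm 2.

**Part 2.** Let $O$ belong to a cluster $C$ with parent $L$, and let $\lambda_O$ be the total effect of $L$ on $O$. Then $\mathrm{Cov}(O,L')=\lambda_O\mathrm{Cov}(L,L')$ for every latent $L'$. The observed covariances determine the ratios of the $\lambda_O$ within $C$. If $L$ is anchored, scale it so that $\lambda_{O_C}=1$. Otherwise the reduced covariance determines $\lambda_{O_C}$. All other entries are observed or belong to the reduced covariance.

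**Part 3.** Let $\Sigma$ now be the common covariance of $\mathbf L\cup\mathbf O$. Let $\alpha_V$ be the vector of total effects of $V$, and define $r_V$ as in Section A.7, so that $\Sigma r_V=\omega_V\alpha_V$. Primes refer to the second model.

Suppose $\epsilon_V$ is non-Gaussian in the first model. Every variable has an observed descendant, so the observed part of $\alpha_V$ is nonzero. By (F3), it is parallel to the observed part of some $\alpha'_{V'}$. We show that the full vectors are parallel.

For a cluster member, the total-effect vector is supported on its cluster and is not parallel to $(\lambda_O)_{O\in C}$. For any other variable, its restriction to each cluster is a multiple of that vector. So $V$ and $V'$ are both cluster members or neither is. If both are, their latent coordinates vanish.

If neither is, the latent coordinates are obtained from the observed ones by the same rule in both models. The coordinate at a cluster vertex is that of $O_C$. The coordinate at an unanchored $L$ is the majority of the four values obtained by applying the $\tau_a$ to the visible coordinates. In the first model this holds because $\tau_a$ represents $L+\epsilon_a/\beta_{aL}$. In the second it is the definition of $\ell$. The rule commutes with scalar multiplication, so the full vectors are parallel.

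Consequently $r_V$ and $r'_{V'}$ are parallel, and $\mathrm{Fa}(V)=\mathrm{Fa}'(V')$. In the second graph, $V$ thus belongs to the family of $V'$. It is also a descendant of $V'$, because $(\alpha'_{V'})_V\ne0$. Acyclicity gives $V=V'$, and the parent sets agree. ∎

### A.10 Proof of Proposition 1

Take all noises Gaussian. Each graph below satisfies Assumption 1 and the correspondingly weakened Assumption 2.

1. *Three children.* Take $L\to A_i\to Y_i$ for $i=1,2,3$. The six entries of the covariance of $(A_1,A_2,A_3)$ are algebraically independent. So a generic model with a complete DAG on the $A_i$, the same edges $A_i\to Y_i$ and no latent variable has the same distribution.

2. *Without (Q3).* Let $L$ have children $A_1,\dots,A_4$, and let an observed root $W$ have children $L,A_2,A_3,A_4$. Replace $L$ by $L+(\beta_{A_2W}/\beta_{A_2L})W$. This removes the edge $W\to A_2$ and creates $W\to A_1$. The change of parameters is birational, so the new model is generic. Its skeleton is different.

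3. *Without (Q4).* Let $L$ have children $A_1,\dots,A_4,Y$, and let $\mathrm{Pa}(Y)=\{L,A_1,A_2,A_3\}$. The covariance matrix between $\{A_1,\dots,A_4\}$ and $\mathrm{Pa}(Y)$ is invertible by (F1). Regressing $Y$ on $A_1,\dots,A_4$ is therefore a birational change of its five parameters. It gives a generic model with the same distribution and no edge between $L$ and $Y$. ∎
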